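# Leave-p-out cross-validation in density estimation: oracle inequalities for arbitrary bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a projection density estimator by leave-$p$-out cross-validation (Lpo). Known oracle inequalities for this procedure require a bound on the sup-norm of the basis functions. We show that a bounded density $s$ and nested models need no further assumption. For every $p$, an oracle inequality holds in probability, with leading constant arbitrarily close to $n/(n-p)$. For $p\ge3$ it also holds in expectation, with a remainder of order $\log n/n$ when $p/n$ stays away from 1. With a larger leading constant, the remainder becomes $\|s\|_\infty\log(en/p)/n$. The constant $n/(n-p)$ and the factor $\log(en/p)$ are optimal, and the worst-case risk is infinite for $p\le2$.

For a union of $w$ nested collections in an arbitrary orthonormal basis, we find that the price of selection is $w^{1/q}/n$, where the integer $q$ is determined by the size of the test set. Finally, the inequalities of Celisse (2009) for polynomial collections are extended to every $p$ with the optimal leading constant, and one of them is corrected.

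**Keywords:** Density estimation, cross-validation, leave-$p$-out, model selection, oracle inequality, projection estimators, self-normalization.

## 1 Introduction

This paper asks which hypotheses cross-validation needs in order to select a good projection estimator, and how the answer depends on the size of the test set. We first review the available guarantees.

### 1.1 Model selection

Given estimators $\{\widehat s_m\}_{m\in\mathcal M_n}$ of a density $s$, the non-asymptotic theory of Birgé and Massart (1997) and Barron et al. (1999) judges a data-driven index $\widehat m$ by an oracle inequality
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le\Gamma\inf_{m\in\mathcal M_n}\mathbb E\|s-\widehat s_m\|^2+\frac\kappa n. \tag{1}
$$
The usual proofs rest on the inequalities of Bernstein and Talagrand. They therefore need to control $\|\phi_m\|_\infty$, where $\phi_m$ is the sum of the squares of an orthonormal basis of model $m$.

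This requirement has been avoided by changing the procedure. Birgé (2014) handles arbitrary models with estimators built from tests, which are not computable in practice. Lerasle and Oliveira (2011) use medians of means, under fourth-moment conditions on the basis.

### 1.2 Cross-validation

Least-squares cross-validation goes back to Rudemo (1982) and Bowman (1984). Celisse (2009, Theorems 4.1 and 4.2) states (1) for Lpo, with an unspecified $\Gamma$. His hypotheses are two sup-norm conditions, a lower bound on the variances, a polynomial bound on the number of models, and a restriction of $p/n$ to a subinterval of $(0,1)$. Celisse (2014) obtains a leading constant tending to 1 for $p=o(n)$, under sup-norm conditions and hypotheses on the bias and the oracle risk. Lerasle (2012) proves a related result for resampling penalties, under a condition involving the sup-norm of the unit balls of the models.

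The closest result is Theorem 5 of Arlot and Lerasle (2016). It assumes that $s$ is bounded, that $\|\phi_m\|_\infty\le n$, and that the models are nested or the projections of $s$ are uniformly bounded. For Lpo it gives a leading constant close to $n/(n-p)$, exponential deviations, and a remainder of order $(\log\operatorname{Card}\mathcal M_n)^2/n$ in expectation. Finer asymptotics for the trigonometric basis are due to Maillard (2021).

### 1.3 Main contributions

For nested models and bounded $s$, we remove every hypothesis on the bases, the dimensions, the variances and the number of models (Theorems 3.1 and 3.2). The procedure is unchanged. To our knowledge, these are the first oracle inequalities for Lpo that hold uniformly over all orthonormal bases. In this generality the criterion need not concentrate around its mean, and we use self-normalized inequalities in place of concentration.

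The results also describe the role of $p$. The risk is uniformly controlled if and only if $p\ge3$. The remainder in (1) requires $p$ to be proportional to $n$. Larger test sets lower the price of non-nested collections in discrete steps (Theorem 3.3).

Section 2 sets up the framework. Section 3 states the oracle inequalities, including a sharper form of those of Celisse (2009) in their original setting. Section 4 gives the lower bounds, Section 5 concludes, and Section 6 contains the proofs.

## 2 Leave-p-out cross-validation

### 2.1 Statistical framework

We observe $n\ge4$ independent variables $X_1,\dots,X_n$ with law $P$ and density $s\in L^2([0,1])$. The upper bounds and their proofs are the same for any reference measure. Let $P_n$ be the empirical measure and $\nu_n=P_n-P$. The letter $C$ denotes numerical constants.

The models $\{S_m\}_{m\in\mathcal M_n}$ form a finite collection of distinct subspaces of $L^2$, with finite dimensions $D_m$ and orthonormal bases $\{\varphi_\lambda\}_{\lambda\in\Lambda(m)}$. Set
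$$
s_m=\sum_{\lambda\in\Lambda(m)}(P\varphi_\lambda)\varphi_\lambda,\qquad \widehat s_m=\sum_{\lambda\in\Lambda(m)}(P_n\varphi_\lambda)\varphi_\lambda,\qquad \phi_m=\sum_{\lambda\in\Lambda(m)}\varphi_\lambda^2 .
$$
With $b_m=\|s-s_m\|^2$ and $\chi(m)=\|\widehat s_m-s_m\|$, the loss is
$$
\ell(m):=\|s-\widehat s_m\|^2=b_m+\chi^2(m).
$$
For $1\le p\le n-1$, define
$$
\rho=\frac n{n-p},\qquad \tau=2+\frac{p-2}{n-p+1},\qquad \ell_p(m)=b_m+\rho\chi^2(m).
$$
Thus $\ell\le\ell_p\le\rho\,\ell$, and $\mathbb E\ell_p(m)$ is the risk of the projection estimator computed from $n-p$ observations.

### 2.2 Closed-form expressions

The Lpo criterion $\widehat R_p(m)$ trains the estimator on $n-p$ observations, evaluates the contrast $\|u\|^2-2u(x)$ on the other $p$, and averages over all splits. We let $\widehat m$ be any measurable minimizer. With $Y_i=\sum_{\lambda\in\Lambda(m)}\varphi_\lambda(X_i)\varphi_\lambda$, Proposition 3.1 of Celisse (2009) reads
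$$
\widehat R_p(m)=\frac1{n(n-p)}\Big[\sum_i\|Y_i\|^2-\frac{n-p+1}{n-1}\sum_{i\ne j}\langle Y_i,Y_j\rangle\Big].
$$
Put $Z_{i,m}=(Y_i-s_m)/n$ and split $\chi^2(m)=\Delta(m)+U(m)$, where
$$
\Delta(m)=\sum_i\|Z_{i,m}\|^2,\qquad U(m)=\sum_{i\ne j}\langle Z_{i,m},Z_{j,m}\rangle .
$$
We write $E_m=\mathbb E\chi^2(m)=\mathbb E\Delta(m)$.

**Lemma 2.1.** *Let $B=(n+\rho)/(n-1)\in[1,3]$ and $A=B+\rho=B\tau\le4\rho$. Then $\operatorname{crit}(m):=\widehat R_p(m)+\|s\|^2$ satisfies*
$$
\begin{aligned}
\operatorname{crit}(m)+2\nu_n(s_m)&=b_m+\rho\Delta(m)-BU(m)\\
&=\ell_p(m)-AU(m)\\
&=b_m+B\,[\tau\Delta(m)-\chi^2(m)].
\end{aligned} \tag{2}
$$

*Proof.* Let $c=\|s_m\|^2+2\nu_n(s_m)$. The two sums in $\widehat R_p(m)$ equal $nc+n^2\Delta(m)$ and $n(n-1)c+n^2U(m)$. Since $B=\rho(n-p+1)/(n-1)$, we get $\widehat R_p(m)=-c+\rho\Delta(m)-BU(m)$. This is the first line, and the others follow from $\chi^2=\Delta+U$. □

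The last line explains the parameter $\tau$. If $k$ of the $Z_{i,m}$ coincide and the others vanish, then $\chi^2(m)=k\Delta(m)$. Such a cluster lowers the criterion only when $k>\tau$.

## 3 Oracle inequalities

### 3.1 Preliminaries

A *chain* is a collection of models totally ordered by inclusion. The *width* $w$ of $\mathcal M_n$ is the smallest number of chains covering it. A nested collection has $w=1$, whatever its cardinality. Some statements use the condition

- **(Orth)** The bases of all models are subsets of one orthonormal family.

The following conditions are used only for polynomial collections.

- **(Pol)** For some $a\ge0$ and all $D\ge1$, at most $D^a$ models have dimension $D$.
- **(Ad)** For some $\xi>0$, $nE_m\ge\xi D_m$ whenever $D_m\ge2$.
- **(Reg′)** $\|\phi_m\|_\infty\le\Phi n$ for all $m$.
- **(Reg3)** $\|\phi_m\|_\infty\le\Phi D_m$ for all $m$.

All but (Reg′) come from Celisse (2009). In place of (Reg′), he assumes that $\Phi n/(\log n)^2$ bounds both $\|\phi_m\|_\infty$ and $\sup_{|c_\lambda|\le1}\|\sum_{\lambda\in\Lambda(m)}c_\lambda\varphi_\lambda\|_\infty^2$. These are his conditions (Reg) and (Reg2).

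### 3.2 Main results

**Arbitrary bases**

**Theorem 3.1.** *Let $s$ be bounded and let $\mathcal M_n$ have width $w$. For all $1\le p\le n-1$, $\epsilon\in(0,1]$ and $x>0$,*
$$
\mathbb P\Big[\ell_p(\widehat m)>(1+\epsilon)\min_m\ell_p(m)+\frac{x\|s\|_\infty}n\Big]\le\frac{C\rho\,w}{\epsilon^3x}.
$$

Outside this event, the loss of $\widehat s_{\widehat m}$ is at most $(1+\epsilon)\rho\min_m\ell(m)+x\|s\|_\infty/n$. The tail $1/x$ is not integrable, so bounds in expectation need a further argument. They are our main result.

**Theorem 3.2.** *Let $s$ be bounded and let the models be nested. For all $3\le p\le n-1$,*
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le C\min_m\mathbb E\ell_p(m)+\frac{C\|s\|_\infty}n\log\frac{en}p. \tag{3}
$$
*Moreover, for all $\epsilon\in(0,1]$,*
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le(1+\epsilon)\,\mathbb E\min_m\ell_p(m)+\frac{C\rho\|s\|_\infty\log n}{\epsilon^3n}. \tag{4}
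$$

Remarks:

- When $p/n$ stays in a compact subset of $(0,1)$, (3) is (1) with $\kappa$ proportional to $\|s\|_\infty$. None of (Reg), (Reg2), (Ad) and (Pol) is assumed.
- For nested models, (4) removes the hypothesis $\|\phi_m\|_\infty\le n$ of Arlot and Lerasle (2016) and the dependence on $\operatorname{Card}\mathcal M_n$. When this cardinality is a power of $n$, it also replaces $(\log n)^2$ by $\log n$.

**Theorem 3.3.** *Let $s$ be bounded and let $\mathcal M_n$ have width $w$ and satisfy (Orth). Suppose $\tau\ge q+\eta$ for an integer $q\ge2$ and some $\eta\in(0,1]$. Then*
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le C_{q,\eta}\Big[\min_m\mathbb E\ell_p(m)+\frac{\|s\|_\infty w^{1/q}}n\Big],
$$
*where $C_{q,\eta}$ depends only on $q$ and $\eta$.*

**Example.** Let $S_D$, $1\le D\le n$, be spanned by the first $D$ elements of any orthonormal basis, and let $p=\lfloor n/2\rfloor\ge3$. Since $E_D\le\|s\|_\infty D/n$, (3) bounds the risk by $C\min_D\{b_D+\|s\|_\infty D/n\}$. Hence Lpo attains the rate $n^{-2\alpha/(2\alpha+1)}$ whenever $b_D=O(D^{-2\alpha})$, for every $\alpha>0$. For Legendre polynomials, $\|\phi_D\|_\infty=D^2$. The condition $\|\phi_D\|_\infty\le n$ then excludes the dimensions needed when $\alpha<1/2$.

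**Polynomial collections**

The next result covers non-nested collections such as regular histograms, as well as unbounded densities. Its proof uses classical moment bounds, in the tradition of Birgé and Massart (1997) and Massart (2007, Chapter 7).

**Theorem 3.4.** *Assume (Pol), (Ad), (Reg′) and one of the following:*

1. *$s$ is bounded and (Orth) holds;*
2. *$s$ is bounded and $\|s_m\|_\infty\le\Phi\sqrt{D_m}$ for all $m$;*
3. *$s\in L^2$ and (Reg3) holds.*

*Then, for all $1\le p\le n-1$ and $\epsilon\in(0,1]$,*
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le(1+\epsilon)\min_m\mathbb E\ell_p(m)+\frac{\kappa\rho}n .
$$
*The constant $\kappa$ depends only on $\epsilon,a,\xi,\Phi$, and on $\|s\|_\infty$ in cases 1 and 2 or $\|s\|$ in case 3.*

Case 3 extends Theorem 4.2 of Celisse (2009) to all $p$, with weaker hypotheses and $\Gamma=(1+\epsilon)n/(n-p)$. Cases 1 and 2 do the same for his Theorem 4.1, under one added condition. Proposition 4.4 shows that some added condition is necessary.

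## 4 Optimality

We begin with the leading constant.

**Proposition 4.1.** *Suppose $p/n\to\pi\in[0,1)$ and let $\eta\in(0,1)$. There are densities bounded by 2 and pairs of nested regular histogram models such that $\min_m\mathbb E\ell(m)$ has order $n^{-1/2}$ and*
$$
\liminf_{n\to\infty}\frac{\mathbb E\ell(\widehat m)}{\min_m\mathbb E\ell(m)}\ge\frac{1-\eta}{1-\pi}.
$$

The second result concerns the remainder in (3).

**Proposition 4.2.** *Let $s=2\cdot\mathbb 1_{[0,1/2]}$ and $p\le n/2$. For every integer $L\ge1$ with $2^{L+3}(p-2)<n-1$, there is a chain containing a model with $\ell_p(m)\le1/n$ almost surely, and for which*
$$
\mathbb E\ell(\widehat m)\ge\frac{2L}{en},\qquad \mathbb P\Big[\ell(\widehat m)\ge\frac{2^{L+2}}n\Big]\ge\frac{2^{-L}}{2e}.
$$

Remarks:

- For $p\in\{1,2\}$, every $L$ is allowed. The supremum of the risk over chains is then infinite, and the tail $1/x$ in Theorem 3.1 cannot be improved.
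- For $p\le n/16$, one can take $L=\lfloor\log_2(n/p)\rfloor-3$. The logarithm in (3) is thus necessary, whatever fixed leading constant is used.
- Suppose $\limsup p/n<1$. Then (1) holds for large $n$, for every bounded density and uniformly over chains, *if and only if* $\liminf p/n>0$.

The exponent in Theorem 3.3 is also exact.

**Proposition 4.3.** *Let $s\equiv1$, suppose that $\tau$ is not an integer, and set $q=\lfloor\tau\rfloor$. For every $w\ge2^q$, some collection of width $w$ satisfying (Orth) has $\min_m\mathbb E\ell(m)=0$ and $\mathbb E\ell(\widehat m)\ge c_qw^{1/q}/n$, where $c_q>0$ depends only on $q$.*

So if $p/n\to\pi\in(0,1)$ and $1/(1-\pi)$ is not an integer, the worst-case remainder has order $w^{1/q}/n$ with $q=\lceil1/(1-\pi)\rceil$.

**Proposition 4.4.** *Let $s\equiv1$ and $\limsup p/n<1$. There are collections satisfying (Pol), (Ad), (Reg) and (Reg2), with constants independent of $n$, for which $\min_m\mathbb E\ell(m)=0$ and $\mathbb E\ell(\widehat m)\ge(1-o(1))\,n^{-3/4}$.*

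Theorem 4.1 of Celisse (2009) requires orthonormality only within each model, so it fails as stated. The step at fault is Lemma 7.4 there, which is valid under (Orth). Celisse (2014) assumes (Reg3), which excludes this example.

## 5 Conclusion

### 5.1 Summary of main contributions

For a bounded density, Lpo with $p\ge3$ satisfies an oracle inequality in expectation over every nested collection. Increasing $p$ raises the leading constant to $n/(n-p)$. In exchange, it protects against clusters of observations, as measured by the remainders $\log(en/p)/n$ and $w^{1/q}/n$. Each of these three quantities has a matching lower bound.

### 5.2 Discussion

We have not optimized the numerical constants or the power of $\epsilon$. The logarithm in (4) is shown to be necessary only when $p\le n^{1-c}$ for some $c>0$. Propositions 4.2 and 4.3 use very irregular models, so they do not contradict the good behaviour of leave-one-out in Theorem 3.4.

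## 6 Proofs

### 6.1 Preliminaries

**Notation.** When $s$ is bounded, set $v=\|s\|_\infty/n$. For $J\subset\{1,\dots,n\}$, let
$$
\nu_J(f)=\frac1n\sum_{i\in J}(f(X_i)-Pf),\qquad T_m^J=\sum_{i\in J}Z_{i,m}.
$$
Then $\operatorname{Var}\nu_J(f)\le(|J|/n)\,v\|f\|^2$ for $f\in L^2$, and $\nu_J(f)=\langle f,T_m^J\rangle$ for $f\in S_m$.

**Outline of the strategy.** Lemma 6.1 controls a linear process along a chain using variances only. A random split of the sample in two transfers this bound to $U(m)$. A random split into many blocks then shows that $\chi^2(m)$ can substantially exceed $q\Delta(m)$ only if $q$ rare events occur.

Several ideas here are classical. That ordered families carry no price for their cardinality is known in regression from Kneip (1994). The transfer of tail bounds by random signs follows the decoupling method of de la Peña and Montgomery-Smith (1995). The multiplication of probabilities of successive rare events is in the spirit of Hoffmann-Jørgensen (1974).

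**Preliminary results.** In the rest of Section 6.1, $s$ is bounded and $\mathcal C$ is a finite chain. Call a family $(f_m)_{m\in\mathcal C}$ in $L^2$ *adapted* if $S_m\subset S_{m'}$ implies
$$
f_{m'}-f_m\in S_{m'}\quad\text{and}\quad\|f_{m'}-f_m\|^2=\big|\|f_{m'}\|^2-\|f_m\|^2\big| .
$$
By Pythagoras' theorem, $(s-s_m)$ is adapted, and so is every realization of $(T_m^J)$.

**Lemma 6.1.** *For every deterministic adapted family, every $J$, $\delta\in(0,1]$ and $t>0$,*
$$
\mathbb P\Big[\exists m\in\mathcal C:\ |\nu_J(f_m)|>\delta\big(\|f_m\|^2+\|T_m^J\|^2+t\big)\Big]\le\frac{|J|}n\,\frac{16v}{\delta^4t}.
$$

*Proof.* For $j\ge0$, let $\alpha_j=(1+\delta^2)^jt$ and
$$
\mathcal C_j=\{m\in\mathcal C:\ \alpha_j\le\|f_m\|^2+t<\alpha_{j+1}\}.
$$
Let $m_j$ be the smallest model of each nonempty $\mathcal C_j$. We have $\|f_{m_j}\|^2\le2\alpha_j$. By Chebyshev's inequality, $|\nu_J(f_{m_j})|\le\delta\alpha_j/2$ for all $j$, except with probability at most
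$$
\frac{|J|}n\sum_{j\ge0}\frac{8v}{\delta^2\alpha_j}\le\frac{|J|}n\frac{16v}{\delta^4t}.
$$
For $m\in\mathcal C_j$, the function $f_m-f_{m_j}$ lies in $S_m$ and has squared norm at most $\delta^2\alpha_j$. Outside the exceptional event, Cauchy–Schwarz gives
$$
|\nu_J(f_m)|\le\delta\alpha_j/2+\delta\sqrt{\alpha_j}\,\|T_m^J\|\le\delta\big(\alpha_j+\|T_m^J\|^2\big).
$$
Finally, $\alpha_j\le\|f_m\|^2+t$. □

**Proposition 6.1.** *For all $\epsilon\in(0,1]$ and $t>0$,*
$$
\mathbb P\big[\exists m\in\mathcal C:\ |U(m)|>\epsilon\chi^2(m)+t\big]\le\frac{Cv}{\epsilon^3t}.
$$

*Proof.* Let $\omega_1,\dots,\omega_n$ be independent uniform signs, independent of the data, and let $J=\{i:\omega_i=1\}$. Put
$$
F_m=4\langle T_m^J,T_m^{J^c}\rangle=U(m)-\sum_{i\ne j}\omega_i\omega_j\langle Z_{i,m},Z_{j,m}\rangle \tag{5}
$$
and $Q_m=\|T_m^J\|^2+\|T_m^{J^c}\|^2$. Condition on $\omega$ and $(X_i)_{i\notin J}$, and apply Lemma 6.1 to $f_m=T_m^{J^c}$. For $\delta\in(0,1]$ and $t'>0$, the event
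$$
\Omega=\{\exists m\in\mathcal C:\ |F_m|>4\delta(Q_m+t')\}
$$
has probability at most $16v/(\delta^4t')$.

Now fix the data and $m$. The variable $F_m$ is a polynomial of degree at most two in the signs, with mean $U(m)$. For such polynomials, the inequality of Bonami (1970) gives $\mathbb E_\omega F_m^4\le81(\mathbb E_\omega F_m^2)^2$. Since $\mathbb E_\omega F_m^2\ge U(m)^2$, the Paley–Zygmund inequality yields
$$
\mathbb P_\omega\big[|F_m|\ge|U(m)|/2\big]\ge(3/4)^2/81=1/144 .
$$
Also $\mathbb E_\omega Q_m=(\chi^2(m)+\Delta(m))/2$, so $Q_m>144(\chi^2(m)+\Delta(m))$ has $\mathbb P_\omega$-probability at most $1/288$. Consequently $\mathbb P_\omega(\Omega)\ge1/288$ whenever some $m$ satisfies
$$
|U(m)|>8\delta\big[144(\chi^2(m)+\Delta(m))+t'\big].
$$
By Fubini's theorem, such an $m$ exists with probability at most $4608\,v/(\delta^4t')$.

If there is no such $m$, the bound $\Delta\le\chi^2+|U|$ gives, for all $m$,
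$$
|U(m)|\le1152\,\delta\big(2\chi^2(m)+|U(m)|\big)+8\delta t' .
$$
Take $\delta=\epsilon/4608$ and $t'=t/(16\delta)$ to conclude. □

**Proposition 6.2.** *For every integer $q\ge1$, $\eta\in(0,1]$ and $t>0$,*
$$
\mathbb P\big[\exists m\in\mathcal C:\ \chi^2(m)>(q+\eta)\Delta(m)+t\big]\le C_q\Big(\frac v{\eta^{13}t}\Big)^q ,
$$
*where $C_q$ depends only on $q$.*

*Proof.* Set $\gamma=\eta/(5q)$, $N=\lceil4q/\gamma\rceil$ and $\delta=\gamma/(2N^2)$.

*Step 1: a fixed partition.* Let $J_1,\dots,J_N$ partition $\{1,\dots,n\}$, with empty blocks allowed. Omitting the index $m$, write
$$
G_j=T_m^{J_j},\qquad H_j=G_1+\dots+G_j,\qquad H_0=0,\qquad Q=\sum_{j=1}^N\|G_j\|^2 .
$$
Let $\Omega_j$ be the event that some $m\in\mathcal C$ satisfies
$$
|\langle H_{j-1},G_j\rangle|>\delta\big(\|H_{j-1}\|^2+\|G_j\|^2+t\big).
$$
This event depends only on the first $j$ blocks. By Lemma 6.1, its conditional probability given the first $j-1$ blocks is at most $\theta|J_j|/n$, where $\theta=16v/(\delta^4t)$. Let $\Omega$ be the event that at least $q$ of the $\Omega_j$ occur. Successive conditioning gives
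$$
\mathbb P(\Omega)\le\sum_{j_1<\dots<j_q}\ \prod_{l=1}^q\frac{\theta|J_{j_l}|}n\le\theta^q .
$$

*Step 2: a deterministic bound.* Fix $m$. Let $k_j$ count the events among $\Omega_1,\dots,\Omega_j$ that occur, and put
$$
K_j=\sum_{i\le j}\|G_i\|^2+2j\delta(NQ+t).
$$
We show by induction that $\|H_j\|^2\le(1+k_j)K_j$, the case $j=0$ being trivial.

If $\Omega_j$ does not occur, we use $\|H_{j-1}\|^2+\|G_j\|^2\le NQ$ to get
$$
\|H_j\|^2\le\|H_{j-1}\|^2+\|G_j\|^2+2\delta(NQ+t)\le(1+k_{j-1})K_j .
$$
If $\Omega_j$ occurs, the triangle and Cauchy–Schwarz inequalities give
$$
\|H_j\|^2\le\Big(\sqrt{(1+k_{j-1})K_{j-1}}+\|G_j\|\Big)^2\le(2+k_{j-1})K_j .
$$
This completes the induction. Outside $\Omega$ we have $1+k_N\le q$, so every $m$ satisfies
$$
\chi^2(m)\le qK_N\le q(1+\gamma)Q+\gamma^2t/4 . \tag{6}
$$

*Step 3: a random partition.* Assign the indices to the $N$ blocks uniformly and independently of each other and of the data. Given the data, $Q$ has mean $\Delta(m)+U(m)/N\le\Delta(m)+\chi^2(m)/N$. By Markov's inequality, for each $m$,
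$$
Q\le(1+\gamma)\big(\Delta(m)+\chi^2(m)/N\big) \tag{7}
$$
with conditional probability at least $\gamma/(1+\gamma)\ge\gamma/2$. Together, (6) and (7) imply
$$
(1-\gamma)\chi^2(m)\le q(1+\gamma)^2\Delta(m)+\gamma^2t/4 .
$$
As $\gamma\le1/5$, we have $(1+\gamma)^2\le(1-\gamma)(1+4\gamma)$. It follows that $\chi^2(m)\le(q+\eta)\Delta(m)+t$.

Thus, if some $m$ violates this last inequality, $\Omega$ has conditional probability at least $\gamma/2$. The probability of a violation is therefore at most $2\theta^q/\gamma$. Since $\delta$ is at least $\eta^3$ times a positive function of $q$, the result follows. □

### 6.2 Proof of Theorem 3.1

Let $\delta=\epsilon/18$ and $t=xv/(18\rho)$. On each of the $w$ chains, apply Proposition 6.1 with $\delta$ in place of $\epsilon$. Apply also Lemma 6.1 to $f_m=s-s_m$, with $J=\{1,\dots,n\}$ and $t/\delta$ in place of $t$. Except with probability at most $Cwv/(\delta^3t)$, every $m$ satisfies
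$$
|U(m)|\le\delta\chi^2(m)+t,\qquad|\nu_n(s-s_m)|\le\delta\ell(m)+t .
$$
The second line of (2) then gives
$$
|\operatorname{crit}(m)+2\nu_n(s)-\ell_p(m)|\le6\delta\ell_p(m)+6\rho t .
$$
The term $\nu_n(s)$ does not depend on $m$, so
$$
(1-\epsilon/3)\,\ell_p(\widehat m)\le(1+\epsilon/3)\min_m\ell_p(m)+12\rho t .
$$
Hence $\ell_p(\widehat m)\le(1+\epsilon)\min_m\ell_p(m)+xv$. □

### 6.3 Proof of Theorem 3.2

Fix $m_0\in\mathcal M_n$, and write $b=b_{m_0}$ and $Y=(\chi^2(\widehat m)-\chi^2(m_0))_+$.

*Step 1: reduction to $Y$.* Suppose $S_{\widehat m}\subset S_{m_0}$, and let $d=b_{\widehat m}-b=\|s_{m_0}-s_{\widehat m}\|^2$. Both $\Delta$ and $\chi^2$ increase along the chain. So $\operatorname{crit}(\widehat m)\le\operatorname{crit}(m_0)$ and the last line of (2) give
$$
d\le2\sqrt d\,\chi(m_0)+A\Delta(m_0),
$$
whence $d\le4\chi^2(m_0)+8\rho\Delta(m_0)$. If instead $S_{\widehat m}\supset S_{m_0}$, then $\ell(\widehat m)\le b+\chi^2(m_0)+Y$. In both cases
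$$
\ell(\widehat m)\le b+5\chi^2(m_0)+8\rho\Delta(m_0)+Y,
$$
and therefore
$$
\mathbb E\ell(\widehat m)\le13\,\mathbb E\ell_p(m_0)+\mathbb EY . \tag{8}
$$

*Step 2: two tail bounds for $Y$.* Suppose $Y>0$, so that $S_{\widehat m}\supset S_{m_0}$. Let $\Delta'=\Delta(\widehat m)-\Delta(m_0)$. Then $Y$ and $\Delta'$ are the statistics $\chi^2$ and $\Delta$ of the orthogonal complement $S_{\widehat m}\ominus S_{m_0}$. This space contains $s_{\widehat m}-s_{m_0}$, whose squared norm is at most $b$. By (2) and $B\ge1$,
$$
\tau\Delta'-Y\le b+2\sqrt{bY}.
$$
Let $g\in(0,1]$, $q$ and $\eta$ satisfy $(1+g)(q+\eta)\le\tau$. If $Y\le(q+\eta)\Delta'+t$, then
$$
gY\le b+2\sqrt{bY}+2t\le b+\frac{gY}2+\frac{2b}g+2t,
$$
so $Y\le6(b+t)/g^2$. The spaces $S_m\ominus S_{m_0}$ with $S_m\supset S_{m_0}$ form a deterministic chain. Applying Proposition 6.2 to it yields
$$
\mathbb P\big[Y>6(b+t)/g^2\big]\le C_q\big(v/(\eta^{13}t)\big)^q . \tag{9}
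$$

We use (9) twice. First take $q=1$, $\eta=1/2$ and $g=1/3$, which is allowed because $\tau\ge2$. With $t=y/108$,
$$
\mathbb P[Y>y]\le Cv/y\qquad\text{for }y\ge y_0:=108(b+v). \tag{10}
$$
Next take $q=2$ and $\eta=g=p/(12n)$. Since $p\ge3$, we have $\tau\ge2+p/(3n)=2+4g\ge(1+g)(2+g)$. With $t=g^2y/12$,
$$
\mathbb P[Y>y]\le Cg^{-30}v^2/y^2\qquad\text{for }y\ge y_1:=g^{-30}y_0 .
$$
In particular,
$$
\int_{y_1}^\infty\mathbb P[Y>y]\,dy\le Cv^2/y_0\le Cv . \tag{11}
$$

*Step 3: proof of (3).* By (10) and (11),
$$
\mathbb EY\le y_0+Cv\log(y_1/y_0)+Cv\le Cb+Cv\log(en/p).
$$
Insert this in (8) and minimize over $m_0$.

*Step 4: proof of (4).* Now let $m_0$ be the smallest model, and set
$$
V=\big(\ell(\widehat m)-(1+\epsilon)\min_m\ell_p(m)\big)_+ .
$$
Since $\min_m\ell_p(m)\ge\chi^2(m_0)$, we have $V\le b+Y$. Theorem 3.1 and (11) give
$$
\mathbb EV\le v+\int_v^{b+y_1}\frac{C\rho v}{\epsilon^3y}\,dy+Cv .
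$$
Finally $b\le\|s\|^2\le\|s\|_\infty=nv$ and $g\ge1/(4n)$, so $b+y_1\le Cn^{31}v$. Hence $\mathbb EV\le C\rho v\epsilon^{-3}\log n$. □

### 6.4 Proof of Theorem 3.3

Let $W=\max_m\big(\chi^2(m)-(q+\eta/2)\Delta(m)\big)_+$. Proposition 6.2 and a union bound over the chains give $\mathbb P[W>t]\le C_{q,\eta}\,w\,(v/t)^q$. As $q\ge2$, integration yields $\mathbb EW\le C_{q,\eta}\,v\,w^{1/q}$.

Put $g=\eta/(2q+\eta)$, so that $(1+g)(q+\eta/2)\le\tau$. Since $1\le B\le3$,
$$
B[\tau\Delta(\widehat m)-\chi^2(\widehat m)]\ge g\chi^2(\widehat m)-6W .
$$
Fix $m$. Under (Orth), $s_{\widehat m}-s_m$ is the difference of the projections of $s$ on the spans of $\Lambda(\widehat m)\setminus\Lambda(m)$ and $\Lambda(m)\setminus\Lambda(\widehat m)$. Their squared norms are at most $b_m$ and $b_{\widehat m}$ respectively. Hence
$$
\begin{aligned}
2\nu_n(s_{\widehat m}-s_m)&\le2\sqrt{b_m}\,\chi(\widehat m)+2\sqrt{b_{\widehat m}}\,\chi(m)\\
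&\le\frac g2\chi^2(\widehat m)+\frac2gb_m+\frac12b_{\widehat m}+2\chi^2(m).
\end{aligned}
$$
Combining these bounds with $\operatorname{crit}(\widehat m)\le\operatorname{crit}(m)$ and (2), we obtain
$$
\frac g2\,\ell(\widehat m)\le\Big(1+\frac2g\Big)b_m+2\chi^2(m)+4\rho\Delta(m)+6W .
$$
Taking expectations concludes the proof. □

### 6.5 Proof of Theorem 3.4

Let $r=4a+12$ and let $|\cdot|_r$ be the $L^r(\mathbb P)$ norm. The sign $\lesssim$ hides constants depending on the same parameters as $\kappa$. We use the moment form of Bernstein's inequality: independent centered variables $\zeta_i$ with $|\zeta_i|\le M$ satisfy
$$
\Big|\sum_i\zeta_i\Big|_r\le C_r\Big[\Big(\sum_i\mathbb E\zeta_i^2\Big)^{1/2}+M\Big]. \tag{12}
$$
Let $m_0$ minimize $R_m:=\mathbb E\ell_p(m)=b_m+\rho E_m$. Put
$$
d_m=1+nE_m,\qquad y_m=\rho+n(R_m+R_{m_0}).
$$
Then $D_m\lesssim d_m$ by (Ad), and $y_m\ge\rho\max(d_m,d_{m_0})$.

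*Diagonal term.* By (Reg′), $n\|Z_{i,m}\|^2\le4\Phi$. So (12) gives $|n(\Delta(m)-E_m)|_r\lesssim d_m^{1/2}$.

*Off-diagonal term.* A unit vector $u\in S_m$ satisfies $\|u\|_\infty\le\sqrt{\Phi n}$. Moreover $Pu^2\le\|s\|_\infty$ in cases 1 and 2, and $Pu^2\le\|s\|\sqrt{\Phi D_m}$ in case 3. So (12) gives $|\sqrt n\,\nu_J(u)|_r\lesssim d_m^{1/4}$ for every $J$.

By (5), $U(m)=4\,\mathbb E_\omega\nu_J(T_m^{J^c})$. For fixed $J$, Jensen's inequality gives $\big|\|T_m^{J^c}\|\big|_r\le|\chi(m)|_r$. Conditioning on the observations outside $J$, we get
$$
|nU(m)|_r\lesssim d_m^{1/4}\,|n\chi^2(m)|_r^{1/2}\lesssim d_m^{1/4}\big(d_m+|nU(m)|_r\big)^{1/2}.
$$
Since $U(m)$ is bounded, it follows that $|nU(m)|_r\lesssim d_m^{3/4}$.

*Linear term.* Let $f=s_m-s_{m_0}$, so that $n\|f\|^2\le2y_m$. In case 1, $\|f\|_\infty^2\le2\Phi n\|f\|^2\lesssim y_m$ and $nPf^2\lesssim y_m$. In cases 2 and 3, $\|s_m\|_\infty+\|s_{m_0}\|_\infty\lesssim y_m^{1/2}$, and writing $s=s_m+(s-s_m)$ gives
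$$
nPf^2\le n\|s_m\|_\infty\|f\|^2+n\sqrt{b_m}\,\|f\|_\infty\|f\|\lesssim y_m^{3/2}.
$$
In all cases, (12) yields $|n\nu_n(f)|_r\lesssim y_m^{3/4}$.

*Conclusion.* Let
$$
G_m=\rho|\Delta(m)-E_m|+|U(m)|+|\nu_n(s_m-s_{m_0})|.
$$
The three bounds give $|nG_m|_r\lesssim\rho^{1/4}y_m^{3/4}$. Let $\delta=\epsilon/30$ and $W=\max_m(nG_m-\delta y_m)_+$. Using $(x-c)_+\le x^r/c^{r-1}$ and (Pol),
$$
\mathbb EW\lesssim\rho\sum_m(y_m/\rho)^{1-r/4}\le\rho\sum_md_m^{-a-2}\lesssim\rho .
$$
With $W'=(\rho+W)/n$, every $m$ satisfies $G_m\le\delta(R_m+R_{m_0})+W'$. The first line of (2) gives $|\operatorname{crit}(m)+2\nu_n(s_{m_0})-R_m|\le3G_m$, and we also have $\ell(m)\le R_m+G_m$. Therefore
$$
(1-3\delta)R_{\widehat m}\le(1+9\delta)R_{m_0}+6W',\qquad \ell(\widehat m)\le(1+\delta)R_{\widehat m}+\delta R_{m_0}+W' .
$$
Hence $\ell(\widehat m)\le(1+\epsilon)R_{m_0}+8W'$, and we take expectations. □

### 6.6 Lower bounds

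#### 6.6.1 Proof of Proposition 4.1

Let $D=2\lfloor\sqrt n\rfloor$ and $c^2=(1-\eta)\rho D/n$, which is at most 1 for large $n$. Let $s$ take the values $1+c$ and $1-c$ alternately on $D$ equal bins. Let $S_0$ be the constants and $S_1$ the histograms on these bins. Then $\ell(0)=\ell_p(0)=c^2$ and $b_1=0$.

We have $n^2\|Z_{i,1}\|^2=D-2s(X_i)+\|s\|^2$. So $\Delta(1)=(D+O(1))/n$ and $\mathbb E\ell(1)\sim D/n$. Proposition 6.1 with $t=\epsilon D/n$ shows that $n\chi^2(1)/D\to1$ in probability. Thus $\ell_p(1)/\ell_p(0)\to1/(1-\eta)$ in probability.

Theorem 3.1, with $\epsilon$ small and $x=\sqrt D$, now gives $\mathbb P[\widehat m=0]\to1$. Hence $\mathbb E\ell(\widehat m)\ge(1-o(1))c^2$, which proves the claim. □

#### 6.6.2 Proof of Proposition 4.2

*The models.* Let $I=[0,1/(2n))$, so that $P(I)=1/n$. For $0\le k\le L$, cut $I$ into $2^k$ equal cells. Let $\mathcal H_k$ be the space of functions that are constant on these cells, vanish outside $I$ and have integral zero. Set
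$$
z_k=2(2^k-1)/n,\qquad h=2^{-L-1},\qquad \beta_k=h(z_L-z_k).
$$
Let $\mathcal K$ be the space of $L^2$ functions that are constant on $[0,1/2]$. It is infinite-dimensional, contains $s$, and is orthogonal to $\mathcal H_L$. There are orthonormal $\psi_0,\dots,\psi_L\in\mathcal K$ with
$$
s=\sqrt{2-\beta_0}\,\psi_0+\sum_{k=1}^L\sqrt{\beta_{k-1}-\beta_k}\,\psi_k .
$$
Indeed, for any orthonormal family in $\mathcal K$ the right-hand side has squared norm $2=\|s\|^2$, so an isometry of $\mathcal K$ maps it to $s$.

Define $S_k=\operatorname{span}(\psi_0,\dots,\psi_k)\oplus\mathcal H_k$. Elements of $\mathcal K$ are $P$-almost surely constant, so
$$
b_k=\beta_k,\qquad\nu_n(s_k)=0,\qquad\|Z_{i,k}\|^2=z_k\mathbb 1_{X_i\in I}.
$$
In particular, $\ell_p(0)=\beta_0\le1/n$.

*The selected model.* Let $\Omega_k$ be the event that exactly two observations fall in $I$ and that they share a cell of level $k$. These events decrease with $k$, and
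$$
\mathbb P(\Omega_k)=\tfrac12(1-1/n)^{n-1}2^{-k}\ge2^{-k}/(2e).
$$
On $\Omega_k$, every $j\le k$ has $\Delta(j)=2z_j$ and $\chi^2(j)=4z_j$. Since $B(\tau-2)=\rho(p-2)/(n-1)$, (2) gives
$$
\operatorname{crit}(j)=hz_L-\Big(h-\frac{2\rho(p-2)}{n-1}\Big)z_j .
$$
The bracket is positive, by $\rho\le2$ and the condition on $L$. So on $\Omega_k$ we have $\widehat m\ge k$ and $\ell(\widehat m)\ge\chi^2(k)=4z_k$.

The case $k=L$ gives the probability bound. Moreover,
$$
\mathbb E\ell(\widehat m)\ge\sum_{k=1}^L4(z_k-z_{k-1})\,\mathbb P(\Omega_k)\ge\frac{2L}{en}. \qquad\square
$$

#### 6.6.3 Proof of Proposition 4.3

Let $K=\lfloor w^{1/q}\rfloor\ge2$ and $I=[0,1/n)$. For $1\le l\le w$, let $\mathcal H_l$ consist of the functions with integral zero that vanish outside $I$ and, on $I$, depend only on the $l$-th base-$K$ digit of $nx$. Digits are independent, so these spaces are mutually orthogonal.

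Let $S_0$ be the constants and $S_l=S_0\oplus\mathcal H_l$. This collection has width $w$ and satisfies (Orth). We have $\ell(0)=\operatorname{crit}(0)=0$. For $l\ge1$, we have $s_l=s$ and $\|Z_{i,l}\|^2=z\mathbb 1_{X_i\in I}$, where $z=(K-1)/n\ge w^{1/q}/(3n)$.

Since $\tau\le(n+1)/2$, we have $q+1\le n$. Exactly $q+1$ observations fall in $I$ with probability at least $e^{-1}(q+1)^{-(q+1)}$. Given this event, they all share their $l$-th digit for some $l\le w$ with probability $1-(1-K^{-q})^w\ge1-e^{-1}$. For that $l$,
$$
\operatorname{crit}(l)=B(q+1)(\tau-q-1)z<0 .
$$
Then $\operatorname{crit}(\widehat m)<0$, so $\widehat m\ne0$ and $\chi^2(\widehat m)>\tau\Delta(\widehat m)\ge z$. □

#### 6.6.4 Proof of Proposition 4.4

Take $n$ large, $k=\lfloor n^{1/8}\rfloor$ and $N=k^{10}$. Cut $[0,1]$ into $N$ equal intervals $I_j$. Let $h_j=k^2(\mathbb 1_{I_j}-1/N)$. These functions have a common squared norm $h^2\sim n^{-3/4}$.

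Let $S_0$ be the constants, so that $\ell(0)=\operatorname{crit}(0)=0$. For $1\le j\le N$, let $S_j$ have the orthonormal basis
$$
\frac{1+h_j}{\sqrt{1+h^2}},\quad r_1(N\,\cdot),\ \dots,\ r_{k-1}(N\,\cdot),
$$
where the $r_l$ are the 1-periodic Rademacher functions.

There are $k^{10}$ models of dimension $k$, and $nE_j\ge k-1$. This gives (Pol) and (Ad). In each model, the sup-norms of the basis functions sum to $O(n^{1/4})$. This gives (Reg) and (Reg2).

For $j\ge1$, we have $s_j=(1+h_j)/(1+h^2)$ and $b_j=h^2/(1+h^2)\sim n^{-3/4}$. With probability at least $1-n/N\to1$, the interval $I_j$ containing $X_1$ contains no other observation. For this $j$,
$$
\nu_n(s_j)=\frac{k^2/n-k^2/N}{1+h^2}\sim n^{-3/4},\qquad\Delta(j)=O(k/n)=O(n^{-7/8}).
$$
Since $A$ is bounded, (2) gives $\operatorname{crit}(j)\le b_j-2\nu_n(s_j)+A\Delta(j)<0$ for large $n$. Then $\widehat m\ne0$, and the loss is at least $h^2/(1+h^2)$. □
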